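# Secrecy Capacity of Arbitrarily Varying Quantum Channels with Separable Code Words: The Modulus of Continuity to Leading Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how far the randomness assisted secrecy capacity of a finite arbitrarily varying quantum channel can move when every output state moves by at most $\delta$ in trace norm. As in the model of Boche, Cai, Deppe, and Nötzel, code words are separable across channel uses and the eavesdropper holds the environment. Only the output dimension $d$ is bounded. With $\ell=\log(\delta d)$, the largest change is $\ell$ for $d^{-1/2}\le\delta\le1$ and $2\ell\log d/(2\ell+\log d)$ for $d^{-1}\le\delta\le d^{-1/2}$, up to an additive term $O(\log(2+\ell))$. Two jammer states suffice to attain these values. For $\delta\le d^{-1}$ we determine the change up to a constant factor. In particular, no estimate of order $\delta\log d+h(\delta)$ holds: we construct a channel that is $\delta$-close to an entanglement breaking one and sends $\log d-\log(1/\delta)-O(1)$ perfectly secret bits in one use. As an application to memoryless channels with unrestricted code words, we show that the private capacities of two $\delta$-close channels can differ by $(1-o(1))\log d$ if and only if $\delta=d^{-o(1)}$.

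## I. Introduction

The parameters of a communication system are known only approximately. A guarantee of secrecy should therefore come with an estimate of the rate that may be lost when the parameters are slightly wrong.

We study this question for a quantum channel under two attacks. A jammer selects the channel anew in every use, and an eavesdropper collects everything that reaches the environment. Channels with a jammer go back to [3] and [4]. Their quantum version, the arbitrarily varying quantum channel (AVQC), was analyzed in [5]. The private capacity of a quantum channel without a jammer was found in [6].

In [1], Boche, Cai, Deppe, and Nötzel treated both attacks together, building on [2]. They determined the secrecy capacity of an AVQC and showed that it is continuous under randomness assisted coding. For classical channels, continuity had been shown in [7], with a control function that involves the eavesdropper's alphabet. One aim of [1] is a control function that depends on the legal channel alone. The continuity proof in [1, Section V A] arrives at one of order
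$$\delta\log d+h(\delta).\tag{1}$$
Here $d$ is the receiver's dimension, $h$ is the binary entropy, and $\delta$ bounds $\|N(\rho)-N'(\rho)\|_1$ for all input states $\rho$. No reference system enters this distance.

For the diamond distance, which does allow a reference system, bounds of the form (1) were proved in [8] for memoryless channels. Bounds in terms of the input dimension are given in [9]. Such bounds rest on the continuity of conditional entropy [10], whose sharp form was recently found in [11]. The diamond distance can exceed $\delta$ by a factor of order $d$. These results therefore give only a bound of order $\log d$ once $\delta$ reaches $1/d$.

Several effects of this gap between the two distances are known. Channels can be approximated on all inputs by channels with a much smaller environment [12, 13]. Private states [14] with large shields can hold one secret bit while local measurements barely distinguish them from separable states [15]. We are not aware of a published determination of the resulting change of a secrecy capacity.

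In this work we find the best control function in the model of [1], including its leading constant when $\delta d$ is large. It has the scale $\delta d$ instead of $\delta\log d$, and it changes its form at $\delta=d^{-1/2}$. Above this point a single channel is extremal. We construct it from private states whose key is arbitrarily long, while the receiver's shield has dimension $O(1/\delta)$. Below this point our extremal examples use a jammer with two states. For the matching upper bound we show that the difference of two close channels is carried by a part of the output with small mutual information. Reliability and secrecy then compete for this part.

## II. Preliminaries

### A. Basic Properties and Notations

All Hilbert spaces have finite dimension, and logarithms have base 2. The symbols $O(1)$ and $c,c',c_0,c_1$ refer to absolute constants. We write $S$ for the von Neumann entropy, $I$ for the (conditional) mutual information, and $D$ for the relative entropy. The maximally mixed state on $\mathbb C^m$ is $\pi_m$. The operator, trace, and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. The positive and negative parts of a Hermitian operator $\Gamma$ are $\Gamma_\pm\ge0$. Inverses are taken on supports.

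The function
$$g(y):=(1+y)\log(1+y)-y\log y=(1+y)\,h\Bigl(\frac{y}{1+y}\Bigr)$$
is increasing, and $2y\le g(y)\le y\log(4/y)$ for $0<y\le1$.

The Weyl operators on $\mathbb C^m$ are the $m^2$ unitaries $\mathsf X^a\mathsf Z^b$, where $\mathsf X|s\rangle=|s+1\rangle$ and $\mathsf Z|s\rangle=e^{2\pi is/m}|s\rangle$. They form an orthogonal basis of the operators on $\mathbb C^m$.

For channels $N,N'$ from $A$ to $B$ we put
$$\operatorname{dist}(N,N'):=\max_{\rho}\|N(\rho)-N'(\rho)\|_1=\max_{Z=Z^*,\ \|Z\|\le1}\|(N-N')^*(Z)\|,\tag{2}$$
where $\rho$ ranges over the states on $A$.

### B. Problem Definition and Basic Definitions

An AVQC is a finite family $\mathfrak I=\{N_\theta:\theta\in\Theta\}$ of channels from $A$ to $B$. The jammer chooses $\theta^n\in\Theta^n$. The receiver obtains the output $B_{\theta^n}$ of $N_{\theta_1}\otimes\dots\otimes N_{\theta_n}$. The eavesdropper obtains the environment $E_{\theta^n}$ of its Stinespring dilation. For a distribution $q$ on $\Theta$ we put $N_q:=\sum_\theta q(\theta)N_\theta$ and denote the output of $N_q^{\otimes n}$ by $B_q^n$.

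**Definition II.1.** A *separable code word* is a state
$$\rho_u=\sum_{a^n}w(a^n|u)\,F(a_1)\otimes\dots\otimes F(a_n),\tag{3}$$
where $F$ maps a finite alphabet to states on $A$ and $w(\cdot|u)$ is a probability distribution. A *separable ensemble* is a finite family of such states, indexed by a random variable $U$ with distribution $p$.

**Definition II.2** (cf. [1]). A code consists of separable code words $\rho_1,\dots,\rho_J$ and a decoding measurement. A randomness assisted code is a family of codes with a random index $\gamma$. A rate is achievable if such codes approach it while
$$\max_{\theta^n}\mathbb E_\gamma P_e(\gamma,\theta^n)\to0\qquad\text{and}\qquad\max_{\theta^n}I(U;E_{\theta^n}|\gamma)\to0 .$$
Here $U$ is the uniformly distributed message and $P_e$ is the average error probability. The supremum of the achievable rates is $C_s(\mathfrak I,r)$. If $\gamma$ must be constant, we obtain the deterministic secrecy capacity.

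**Definition II.3.** The *optimal control function* is
$$\Omega(d,\delta):=\sup\,\bigl|C_s(\mathfrak I,r)-C_s(\mathfrak I',r)\bigr| .$$
The supremum is over all AVQCs $\mathfrak I=\{N_\theta\}$ and $\mathfrak I'=\{N'_\theta\}$ with the same $\Theta$, $A$, and $B$, such that $\dim B\le d$ and $\operatorname{dist}(N_\theta,N'_\theta)\le\delta$ for all $\theta$.

We write $P(N)$ for the private capacity of a memoryless channel $N$, for which entangled code words are allowed.

## III. Main Results

For $d\ge2$ and $1/d\le\delta\le1$ we put $\ell:=\log(\delta d)$ and
$$\Psi(d,\delta):=\begin{cases}\ell&\text{if }\delta\ge d^{-1/2},\\[4pt]\dfrac{2\ell\log d}{2\ell+\log d}&\text{if }\delta\le d^{-1/2}.\end{cases}$$

**Theorem III.1.** *Let $d\ge2$ and $0<\delta\le1$.*

*1) If $\delta\ge1/d$, then*
$$\Psi(d,\delta)-O(1)\le\Omega(d,\delta)\le\Psi(d,\delta)+2\log(1+\ell)+O(1).$$
*The lower bound holds already with $|\Theta|=1$ if $\delta\ge d^{-1/2}$, and with $|\Theta|=2$ otherwise.*

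*2) If $\delta\le1/d$, then $\frac1{12}\,g(\delta d)\le\Omega(d,\delta)\le7\,g(\delta d)$.*

Thus, for $0\le\beta\le1$,
$$\lim_{d\to\infty}\frac{\Omega(d,d^{\beta-1})}{\log d}=\max\Bigl\{\beta,\ \frac{2\beta}{1+2\beta}\Bigr\}.$$

The lower bound for $\delta\ge d^{-1/2}$ comes from the following channels. Their distance does not grow with the number $K$ of messages.

**Theorem III.2.** *There is a constant $c_0\ge1$ with the following property. Let $K\ge2$, $m\ge1$, and $\nu=(Km)^2$. Let $N'$ be the entanglement breaking channel*
$$N'(\rho)=\sum_{i=1}^K\operatorname{tr}\bigl[\rho\,(|i\rangle\langle i|\otimes\mathrm{id})\bigr]\;|i\rangle\langle i|\otimes\pi_m$$
*from $\mathbb C^K\otimes\mathbb C^\nu$ to $\mathbb C^K\otimes\mathbb C^m$. There is a channel $N$ with $\operatorname{dist}(N,N')\le c_0/m$ that transmits $K$ messages in one use without error, and such that the state of the environment is the same for all messages.*

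**Remark III.3.** For $\delta=(\log d)^{-2}$ the expression (1) tends to zero, whereas $\Omega(d,\delta)\ge\log d-2\log\log d-O(1)$. So (1) fails by asymptotically the whole range of the capacity. The argument in [1] passes to the eavesdropper's channels by the continuity theorem for Stinespring dilations [16], which requires the diamond distance. The qualitative statement [1, Corollary III.7] is correct and also follows from Theorem III.1.

An AVQC is *1-symmetrizable* if for any two input states $\rho,\rho'$ there are $q,q'$ with $N_q(\rho)=N_{q'}(\rho')$.

**Corollary III.4.** *Theorem III.1 also holds for the deterministic secrecy capacity, provided that the supremum in Definition II.3 is restricted to AVQCs that are not 1-symmetrizable.*

**Corollary III.5.** *Let $\Omega_P(d,\delta)$ be the supremum of $|P(N)-P(N')|$ over channels with output dimension at most $d$ and $\operatorname{dist}(N,N')\le\delta$. For $d\ge2$ and $1/d\le\delta\le1$,*
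$$\ell-O(1)\le\Omega_P(d,\delta)\le\frac{2\ell\log d}{\ell+\log d}+2\log\log d+O(1).$$
*In particular, for $0<\delta_d\le1$ we have $\Omega_P(d,\delta_d)=(1-o(1))\log d$ if and only if $\delta_d=d^{-o(1)}$.*

## IV. Characterization of the Optimal Control Function

### A. Previous Works and Auxiliary Lemmata

We use the following coding theorem.

**Lemma IV.1** ([2]; [1, Corollary III.2 and Lemma IV.2]). *Every separable ensemble of block length $n$ satisfies*
$$n\,C_s(\mathfrak I,r)\ge\min_qI(U;B^n_q)-\max_{\theta^n}I(U;E_{\theta^n}).$$

The cited results state this as a limit in $n$. The form above follows because the $k$-fold product of an ensemble multiplies both terms by $k$.

We also use four published facts.

- **(F1)** $P(N)=\lim_n\frac1n\sup\,[I(U;B^n)-I(U;E^n)]$, where the supremum is over all input ensembles [6]. In particular, $P(N)=0$ if the output of $N$ can be produced from its environment by a channel. This applies to entanglement breaking channels.
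- **(F2)** Suppose that $N$ is degradable, i.e., its environment can be produced from its output by a channel. Then $P(N)$ is the maximum of the coherent information $S(B)-S(E)$, which is concave in the input state [17].
- **(F3)** Let $X$ be a $k\times k$ matrix that is linear in independent centered real Gaussian variables. Put $s^2=\max\{\|\mathbb EX^*X\|,\|\mathbb EXX^*\|\}$ and $v^2=\sup_{\|Y\|_2\le1}\mathbb E|\operatorname{tr}XY|^2$. Then $\mathbb E\|X\|\le2s+c\sqrt{sv}\,(\log k)^{3/4}$ [18, Corollary 2.2 and Lemma 2.5].
- **(F4)** Let a real function of independent Haar unitaries on $\mathbb C^k$ be $L$-Lipschitz for the metric $(\sum_i\|U_i-U_i'\|_2^2)^{1/2}$. It deviates from its mean by more than $s$ with probability at most $2e^{-cks^2/L^2}$ [19]. The same holds for a function of a uniformly distributed unit vector in $\mathbb C^k$ (Lévy's lemma).

The next lemma is Ahlswede's elimination argument [4], applied as in the converse of [20].

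**Lemma IV.2.** *Let $C=C_s(\mathfrak I,r)$ and $\epsilon>0$. For large $n$ there is a separable ensemble such that, for all $\theta^n$ and $q$,*
$$I(U;B_{\theta^n})\ge n(C-\epsilon),\qquad I(U;B_q^n)\ge n(C-\epsilon),\qquad I(U;E_{\theta^n})\le n\epsilon .$$

*Proof.* We may assume $C>0$. For small $\epsilon'$, take a randomness assisted code with $\log J\ge n(C-\epsilon')$, error at most $\epsilon'$, and leakage at most 1. Draw $n^2$ values of $\gamma$ independently. Errors lie in $[0,1]$, leakages lie in $[0,\log J]$, and $2|\Theta|^ne^{-2n^2\epsilon'^2}<1$ for large $n$. By Hoeffding's inequality, some sample has mean error at most $2\epsilon'$ and mean leakage at most $1+\epsilon'\log J$ for all $\theta^n$.

Now let $\gamma$ be uniform on this sample, and average each code word over $\gamma$. Then $I(U;E_{\theta^n})\le1+\epsilon'\log J$. Fano's inequality gives
$$I(U;B_{\theta^n})\ge I(U;B_{\theta^n}|\gamma)-2\log n\ge(1-2\epsilon')\log J-1-2\log n .$$
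The same holds for $B_q^n$, because the error is affine in the channel. This inequality also gives $\log J\le2n\log\dim B$ for small $\epsilon'$ and large $n$. The claim follows. ∎

In particular, $C_s(\mathfrak I,r)\le\log\dim B$ and $C_s(\{N\},r)\le P(N)$.

From now on $\dim B=d$, and $R$ is an arbitrary further system. We extend conditional entropies to positive operators $\alpha$ on $RB$ by homogeneity of degree one. An *information function* is a function of one of the forms
$$\varphi(\alpha)=S(B|R_1)_\alpha-S(B|R_2)_\alpha\qquad\text{or}\qquad\varphi(\alpha)=\operatorname{tr}\alpha\,\log d-S(B|R_2)_\alpha .$$
Here $R_2$ is obtained from $R$ by a channel, and $R_1$ is obtained from $R_2$ by a channel. One such function is $\iota(\alpha):=\operatorname{tr}\alpha\,\log d-S(B|R)_\alpha$. Data processing gives
$$0\le\varphi(\alpha)\le\iota(\alpha)\le2\operatorname{tr}\alpha\,\log d .\tag{4}$$
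Mixing two states raises a conditional entropy above its mean by at least zero and at most the entropy of the weights [10]. Hence
$$|\varphi(\alpha+\alpha')-\varphi(\alpha)-\varphi(\alpha')|\le\operatorname{tr}(\alpha+\alpha')\;h\Bigl(\frac{\operatorname{tr}\alpha}{\operatorname{tr}(\alpha+\alpha')}\Bigr).\tag{5}$$

For a state $\rho$ on $RA$ and channels with $\operatorname{dist}(N,N')\le\delta\le1$, we put
$$\omega=(\mathrm{id}\otimes N)(\rho),\qquad\omega'=(\mathrm{id}\otimes N')(\rho),\qquad\Gamma=\omega-\omega',\qquad\sigma=\rho_R\otimes\pi_d .\tag{6}$$
We restrict $R$ to the support of $\rho_R$, so that $\sigma>0$. The first claim of the next lemma is a weighted form of the comparison between locally measured norms and the Hilbert–Schmidt norm (cf. [21]).

**Lemma IV.3.** *In the situation (6) we have $\|\Gamma\sigma^{-1/2}\|_2\le2\delta d$. Every information function satisfies $|\varphi(\omega)-\varphi(\omega')|\le f(\delta d)$, where*
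$$f(y):=\begin{cases}3y+2g(y)&\text{if }y\le1,\\ 2\log y+7&\text{if }y\ge1.\end{cases}$$
*If $\rho$ is separable between $R$ and $A$, then also $|\varphi(\omega)-\varphi(\omega')|\le\kappa:=\delta\log d+2g(\delta/2)$.*

*Proof.* Put $\Gamma_Z:=\operatorname{tr}_B[\Gamma(\mathrm{id}\otimes Z)]$. If $Z$ is a Hermitian contraction, then (2) gives $-\delta\rho_R\le\Gamma_Z\le\delta\rho_R$. Thus $\Gamma_Z=\rho_R^{1/2}T\rho_R^{1/2}$ with $\|T\|\le\delta$, and so $\|\Gamma_Z\rho_R^{-1/2}\|_2\le\delta$. Splitting a Weyl operator $W$ into real and imaginary parts gives $\|\Gamma_W\rho_R^{-1/2}\|_2\le2\delta$. Since $\Gamma=\frac1d\sum_W\Gamma_W\otimes W^*$,
$$\|\Gamma\sigma^{-1/2}\|_2^2=\sum_W\|\Gamma_W\rho_R^{-1/2}\|_2^2\le4\delta^2d^2 .$$

Let $\varepsilon=\operatorname{tr}\Gamma_+=\frac12\|\Gamma\|_1$, which we may assume to be positive. The Cauchy–Schwarz inequality gives $\varepsilon\le\min\{1,\delta d\}$. As in [10], we apply (4) and (5) to $\omega+\Gamma_-=\omega'+\Gamma_+$ and obtain
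$$\varphi(\omega)-\varphi(\omega')\le\iota(\Gamma_+)+2g(\varepsilon).\tag{7}$$
Every state $\alpha$ satisfies $\iota(\alpha)\le D(\alpha\|\sigma)\le\log\operatorname{tr}\alpha^2\sigma^{-1}$. Since $\Gamma_+^2\le\Gamma^2$, this gives $\iota(\Gamma_+)\le2\varepsilon\log(2\delta d/\varepsilon)$. Using $s\log(1/s)\le3/4$, we bound the last expression by $3\delta d$, and by $2\log(\delta d)+3$ if $\delta d\ge1$. This proves the second claim, since the roles of $N$ and $N'$ are symmetric.

For separable $\rho$ we have $\varepsilon\le\delta/2$. The third claim then follows from (4) and (7). ∎

For commuting states, $\Gamma_+$ is both an upper bound on $\Gamma$ and a part of $\omega$. In general $\Gamma_+\le\omega$ fails. The following lemma supplies a substitute and is the main tool for the leading constant.

**Lemma IV.4.** *Let $\omega,\omega',\sigma$ be states with $\sigma>0$. Put $\Gamma=\omega-\omega'$, and suppose that $\|\Gamma\sigma^{-1/2}\|_2\le x$. For every $t>0$ there is an operator $\tau$ with $0\le\tau\le t\sigma$ and*
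$$\operatorname{tr}(\Gamma-\tau)_++\operatorname{tr}(\tau-\omega)_+\le x^2/t .$$

*Proof.* The left side is the maximum of
$$\operatorname{tr}\Gamma H_1-\operatorname{tr}\omega H_2-\operatorname{tr}\tau(H_1-H_2)\tag{8}$$
over $0\le H_1,H_2\le\mathrm{id}$. This expression is affine in $\tau$ and in $(H_1,H_2)$, and both range over compact convex sets. By the minimax theorem we may choose $\tau$ after $H_1$ and $H_2$.

Put $\Lambda=\sigma^{1/2}(H_1-H_2)\sigma^{1/2}$, and let $Q$ be the support projection of $\Lambda_+$. We define
$$\tau=t\,\sigma^{1/2}Q\sigma^{1/2},\qquad H_3=\sigma^{-1/2}\Lambda_+\sigma^{-1/2},\qquad s=\operatorname{tr}\Lambda_+=\operatorname{tr}\sigma H_3 .$$
Then $\operatorname{tr}\tau(H_1-H_2)=ts$ and $H_1\le H_2+H_3$.

For $j=2,3$ put $T_j=H_1^{1/2}(H_2+H_3)^{-1}H_j$. Then $T_2+T_3=H_1^{1/2}$, and hence
$$H_1=T_2^*T_2+T_3^*T_2+H_1^{1/2}T_3 .$$
The operators $H_1^{1/2}(H_2+H_3)^{-1/2}$ and $(H_2+H_3)^{-1/2}H_j^{1/2}$ are contractions, so $T_j^*T_j\le H_j$. In particular $\|T_2\|\le1$. Since $\Gamma\le\omega$, we have $\operatorname{tr}\Gamma T_2^*T_2\le\operatorname{tr}\omega H_2$. Each of the other two terms contributes to $\operatorname{tr}\Gamma H_1$ at most
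$$\|T_3\Gamma\|_1\le\|T_3\sigma^{1/2}\|_2\,\|\sigma^{-1/2}\Gamma\|_2\le x\sqrt s$$
in absolute value. So (8) is at most $2x\sqrt s-ts\le x^2/t$. ∎

**Lemma IV.5.** *In the situation (6), let $\delta\ge1/d$ and $L:=2\ell+2+\log\log d$. There are positive operators $\tau$ and $\zeta$ with*
$$\operatorname{tr}\tau+\operatorname{tr}\zeta\le1+\frac1{\log d},\qquad\iota(\tau)\le L\operatorname{tr}\tau+1,$$
*such that every information function satisfies*
$$\varphi(\omega)-\varphi(\omega')\le\varphi(\tau)+O(1),\qquad\varphi(\omega)\le\varphi(\tau)+\varphi(\zeta)+O(1).$$

*Proof.* Apply Lemma IV.4 with $x=2\delta d$ and $t=x^2\log d=2^L$. Put $\zeta=(\tau-\omega)_-$. Then
$$\omega+(\Gamma-\tau)_-=\omega'+\tau+(\Gamma-\tau)_+,\qquad\omega+(\tau-\omega)_+=\tau+\zeta .$$
The second identity gives the bound on the traces. All terms in both identities have trace $O(1)$, and $\varphi((\Gamma-\tau)_+)\le2$ by (4). The two inequalities for $\varphi$ now follow from (5) and $\varphi\ge0$.

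Finally, let $\mu=\operatorname{tr}\tau>0$. Since $\tau\le t\sigma$,
$$\iota(\tau)\le\mu D(\tau/\mu\,\|\,\sigma)\le\mu\log(t/\mu)\le\mu L+1 .$$
The case $\mu=0$ is trivial. ∎

### B. Proof of the Upper Bounds

*Proof of the upper bounds in Theorem III.1.* Let $\mathfrak I,\mathfrak I'$ be as in Definition II.3, with capacities $C\ge C'$. We embed $B$ into $\mathbb C^d$. Take the ensemble of Lemma IV.2 for $\mathfrak I$. Primes on $B$ and $E$ refer to $\mathfrak I'$.

*i) The legal receiver*

Following [8], we replace $N_q$ by $N'_q$ in one position at a time. The $k$-th step changes $I(U;B^n)$ by the change of $I(U;B_k|O_k)$, where $O_k$ denotes all outputs except the $k$-th. By (3), the input $A_k$ is separable from $UO_k$. Lemma IV.3 gives
$$I(U;B'^{\,n}_q)\ge n(C-\epsilon-\kappa)\qquad\text{for all }q.\tag{9}$$

*ii) The eavesdropper*

Let $|\phi_a\rangle_{YA}$ purify $F(a)$. We purify the ensemble by
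$$|\Phi\rangle=\sum_{u,a^n}\sqrt{p(u)w(a^n|u)}\;|u\rangle_U|u\rangle_{\bar U}|a^n\rangle_{X^n}\bigotimes_{k=1}^n|\phi_{a_k}\rangle_{Y_kA_k},$$
and put $G=\bar UX^nY^n$. After any isometry from $A^n$ to $B^nE^n$ the state is pure, so $I(U;B^n|E^n)=I(U;B^n|G)$. Therefore
$$I(U;E^n)=I(U;A^n)-I(U;B^n|G).\tag{10}$$
The right side involves only the legal channel.

Fix a sequence $\theta^n$ that maximizes $I(U;E'_{\theta^n})$. Let $\omega_k$ arise from $\Phi$ by applying $N_{\theta_j}$ in the positions $j\le k$ and $N'_{\theta_j}$ in the positions $j>k$. The pair $(\omega_k,\omega_{k-1})$ has the form (6) with $R=UGO_k$. Put $b_k:=I(U;B_k|GO_k)$. By (10) and the chain rule,
$$I(U;E'_{\theta^n})-I(U;E_{\theta^n})=\sum_{k=1}^n\bigl[b_k(\omega_k)-b_k(\omega_{k-1})\bigr].$$
Together with (9) and Lemma IV.1 for $\mathfrak I'$, this gives
$$C-C'\le\kappa+2\epsilon+\frac1n\sum_k\bigl[b_k(\omega_k)-b_k(\omega_{k-1})\bigr].\tag{11}$$
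We apply Lemma IV.3 and let $\epsilon\to0$ to obtain
$$\Omega(d,\delta)\le\kappa+f(\delta d).\tag{12}$$
For $\delta d\le1$ we have $\kappa\le3g(\delta d)$ and $f(\delta d)\le4g(\delta d)$. This proves the upper bound in 2).

*iii) The competition between reliability and secrecy*

Now let $\delta\ge1/d$. Let $\hat X_k$ be the outcome of measuring $X_k$ in its basis, and put $a_k(\alpha):=\operatorname{tr}\alpha\,\log d-S(B_k|\hat X_k)_\alpha$. Given all the letters, the output is a product state that does not depend on $U$. Hence $I(U;B_{\theta^n})\le\sum_ka_k(\omega_k)$, and
$$C-C'\le C\le\epsilon+\frac1n\sum_ka_k(\omega_k).\tag{13}$$

Every positive operator $\alpha$ on $RB_k$ satisfies
$$a_k(\alpha)\le\operatorname{tr}\alpha\,\log d,\qquad a_k(\alpha)+b_k(\alpha)\le\iota(\alpha).\tag{14}$$
The first inequality holds because $\hat X_k$ is classical. The second is equivalent to $S(B_k|GO_k)\le S(B_k|\hat X_k)$, which is data processing.

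Put $\lambda=\min\{1,2\ell/\log d\}$, so that $\Psi=2\ell/(1+\lambda)$ and $\lambda\log d\le L\le5\log d$. Lemma IV.5 and (14) give
$$\begin{aligned}b_k(\omega_k)-b_k(\omega_{k-1})+\lambda a_k(\omega_k)&\le b_k(\tau)+\lambda a_k(\tau)+\lambda a_k(\zeta)+O(1)\\&\le L\operatorname{tr}\tau+\lambda\log d\,\operatorname{tr}\zeta+O(1)\\&\le L+O(1).\end{aligned}$$
We add $\lambda$ times (13) to (11), divide by $1+\lambda$, and let $\epsilon\to0$. The result is
$$\Omega(d,\delta)\le\Psi+\log\log d+\kappa+O(1).\tag{15}$$

*iv) The error term*

If $\delta\le1/\log d$, then $\kappa=O(1)$. Otherwise $\Omega\le\log d\le\ell+\log\log d\le\Psi+\log\log d$. So (15) always holds without $\kappa$. If $\ell^2\ge\log d$, then $\log\log d\le2\log(1+\ell)$, and the claim follows.

If $\ell^2<\log d$, then $\delta\log d=2^\ell(\log d)/d$ is bounded, and hence so is $\kappa$. Moreover $\Psi\ge2\ell(1-\lambda)\ge2\ell-4$. Thus (12) gives $\Omega\le\Psi+O(1)$. ∎

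### C. Proof of the Lower Bounds

We begin with Theorem III.2.

*Proof.*

*i) Definition of the channel*

The construction is a channel version of a private state [14], with a random twisting. Let $U_1,\dots,U_K$ be independent Haar unitaries on $E=\mathbb C^m\otimes\mathbb C^\nu$. We define isometries $V_i:\mathbb C^\nu\to\mathbb C^m\otimes E$ by
$$V_i\psi=\frac1{\sqrt m}\sum_{s=1}^m|s\rangle\otimes U_i(|s\rangle\otimes\psi).$$
Put $V=\sum_i|i\rangle\langle i|\otimes V_i$ and $N(\rho)=\operatorname{tr}_EV\rho V^*$.

On the input $|i\rangle\langle i|\otimes\pi_\nu$ the receiver obtains $|i\rangle\langle i|\otimes\pi_m$. The environment obtains $U_i\pi_{m\nu}U_i^*=\pi_{m\nu}$. So transmission is perfectly reliable and secret for every choice of the $U_i$.

For every operator $Y$ on $\mathbb C^m$ we have
$$V_i^*(Y\otimes\mathrm{id})V_i=\frac{\operatorname{tr}Y}{m}\,\mathrm{id}.\tag{16}$$
Hence a Hermitian contraction $Z=\sum_{i,j}|j\rangle\langle i|\otimes Z_{ji}$ satisfies
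$$T(Z):=(N-N')^*(Z)=\sum_{i\ne j}|j\rangle\langle i|\otimes V_j^*(Z_{ji}\otimes\mathrm{id})V_i .$$
By (2), it remains to bound $\|T(Z)\|$ uniformly in $Z$.

*ii) The expectation for a fixed $Z$*

Let $\Sigma$ be a uniformly distributed subset of $\{1,\dots,K\}$. Then $T(Z)=4\,\mathbb E_\Sigma T_\Sigma$, where
$$T_\Sigma=\sum_{j\notin\Sigma}|j\rangle\otimes V_j^*W_j,\qquad W_j=\sum_{i\in\Sigma}\langle i|\otimes(Z_{ji}\otimes\mathrm{id})V_i .$$
We fix $\Sigma$ and the $U_i$ with $i\in\Sigma$, so that the $W_j$ are fixed. Stacked in a column, they form a submatrix of the contraction $(Z\otimes\mathrm{id})V$. This and (16) give
$$\sum_{j\notin\Sigma}W_j^*W_j\le\mathrm{id},\qquad\operatorname{tr}W_j^*W_j=\frac\nu m\sum_{i\in\Sigma}\|Z_{ji}\|_2^2\le\frac\nu m\operatorname{tr}(Z^2)_{jj}\le\nu .\tag{17}$$

For $j\notin\Sigma$, replace $U_j$ by a matrix $\tilde U_j$ of independent complex Gaussian entries with variance $1/(m\nu)$. This turns $V_j$ into an $m^2\nu\times\nu$ Gaussian matrix with variance $1/(m^2\nu)$. It turns $T_\Sigma$ into a Gaussian matrix $X$ of size $K\nu\times K\nu$.

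In the polar decomposition $\tilde U_j=U_j|\tilde U_j|$, the factor $U_j$ is Haar distributed and independent of $|\tilde U_j|$. Unitary invariance gives $\mathbb E|\tilde U_j|=\eta\,\mathrm{id}$ for a number $\eta$. The normalized traces of $|\tilde U_j|^2$ and $|\tilde U_j|^4$ have means 1 and 2, so Hölder's inequality gives $\eta\ge2^{-1/2}$. The conditional expectation of $X$ given the $U_j$ is $\eta T_\Sigma$. By Jensen's inequality, $\mathbb E\|T_\Sigma\|\le\sqrt2\,\mathbb E\|X\|$.

From (17), with all sums over $j\notin\Sigma$,
$$\mathbb EX^*X=\frac1{m^2}\sum_jW_j^*W_j\le\frac{\mathrm{id}}{m^2},\qquad\mathbb EXX^*=\sum_j\frac{\operatorname{tr}W_j^*W_j}{m^2\nu}\,|j\rangle\langle j|\otimes\mathrm{id}\le\frac{\mathrm{id}}{m^2},$$
and
$$\mathbb E|\operatorname{tr}XY|^2=\frac1{m^2\nu}\sum_j\|W_jY(|j\rangle\otimes\mathrm{id})\|_2^2\le\frac{\|Y\|_2^2}{m^2\nu}.$$
By (F3), $\mathbb E\|X\|\le\frac1m\bigl(2+c\,\nu^{-1/4}(\log K\nu)^{3/4}\bigr)$. Since $K\le\nu$, we conclude that $\mathbb E\|T(Z)\|\le O(1)/m$.

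*iii) All $Z$ simultaneously*

Changing the $U_i$ to $U_i'$ changes $V$ by at most $m^{-1/2}\max_i\|U_i-U_i'\|_2$ in operator norm. Since $T(Z)=V^*(Z\otimes\mathrm{id})V-N'^*(Z)$, the function $\|T(Z)\|$ is $2m^{-1/2}$-Lipschitz. By (F4), it exceeds its mean by $c'/m$ with probability at most $2e^{-cc'^2\nu/4}$.

The Hermitian contractions form the unit ball of a real normed space of dimension $(Km)^2=\nu$. This ball has a $\frac12$-net with at most $5^\nu$ points. For large $c'$, the union bound yields unitaries such that $\|T(Z)\|\le O(1)/m$ on the net. Since $T$ is linear, its maximum on the ball is at most twice its maximum on the net. ∎

For $1/d\le\delta\le1$, take $m=\lceil c_0/\delta\rceil$ and $K=\lfloor d/m\rfloor$. If $K<2$, then $\ell=O(1)$. Otherwise Theorem III.2 gives $C_s(\{N\},r)\ge\log K\ge\ell-O(1)$, while $P(N')=0$. Thus
$$\Omega(d,\delta)\ge\ell-O(1)\qquad\text{and}\qquad\Omega_P(d,\delta)\ge\ell-O(1).\tag{18}$$
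This settles the range $\delta\ge d^{-1/2}$.

For smaller $\delta$ we use a channel that hides $2\ell-O(1)$ bits from the environment and gives the receiver almost nothing. It comes from a standard random subspace argument (cf. [22]).

**Lemma IV.6.** *Let $2\le K\le m$ and $\nu=m^2$. Let $M'$ map every state on $\mathbb C^K\otimes\mathbb C^\nu$ to $\pi_m$. There is a channel $M$ with $\operatorname{dist}(M,M')\le c_1\sqrt K/m$ such that the uniform ensemble of the inputs $|u\rangle\langle u|\otimes\pi_\nu$ satisfies $I(U;E)\le2$.*

*Proof.* Let $V$ be a Haar distributed isometry from $\mathbb C^K\otimes\mathbb C^\nu$ into $\mathbb C^m\otimes E$, where $\dim E=m\nu$. Put $M(\rho)=\operatorname{tr}_EV\rho V^*$.

Fix a unit vector $\psi$ and a Hermitian contraction $Z$. By (F4), $\langle V\psi|Z\otimes\mathrm{id}|V\psi\rangle$ deviates from $\operatorname{tr}Z/m$ by more than $s$ with probability at most $2e^{-cm^2\nu s^2/4}$. We take a $\frac14$-net of at most $9^{2K\nu}$ unit vectors and a $\frac12$-net of at most $5^{m^2}$ Hermitian contractions. Let $s=c'\sqrt K/m$ with large $c'$. With probability at least $3/4$, no pair from the nets deviates by more than $s$. In that case $\operatorname{dist}(M,M')\le4s$.

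Let $Q_u=V(|u\rangle\langle u|\otimes\mathrm{id})V^*$. This is a Haar distributed projection of rank $\nu$ in dimension $k=m^2\nu$. With $\mathsf F$ denoting the swap operator, $\mathbb E\,Q_u\otimes Q_u=\alpha_0\,\mathrm{id}+\alpha_1\mathsf F$, where
$$\alpha_0=\frac{\nu^2k-\nu}{k^3-k}\le\frac{\nu^2}{k^2},\qquad\alpha_1=\frac{\nu k-\nu^2}{k^3-k}\le\frac{\nu}{k^2}.$$
The state $\xi_u=\nu^{-1}\operatorname{tr}_{\mathbb C^m}Q_u$ of the environment therefore satisfies
$$\mathbb E\operatorname{tr}\xi_u^2=\frac{\alpha_0\,m^2(m\nu)+\alpha_1\,m(m\nu)^2}{\nu^2}\le\frac2{m\nu}.$$
With probability at least $1/2$, the mean of $\operatorname{tr}\xi_u^2$ over $u$ is at most $4/(m\nu)$. The mean of $S(\xi_u)$ is then at least $\log(m\nu)-2$, so $I(U;E)\le2$. Both events occur together with positive probability. ∎

In the next example the jammer decides which of two input subspaces reaches the receiver. This exchange of roles is adapted from the super-activation example in [1].

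**Example IV.7.** Let $1/d\le\delta\le d^{-1/2}$. For $d\ge32$, choose a prime $m$ with $d/8\le m\le d/4$. Put $K=\lfloor(\delta m/c_1)^2\rfloor$, where we assume $c_1\ge1$. Then $K\le m$. If $d<32$ or $K<2$, then $\Psi=O(1)$ and there is nothing to prove. Otherwise
$$\log m\ge\log d-3,\qquad\log K\ge2\ell-O(1),\tag{19}$$
and Lemma IV.6 gives channels $M,M'$ at distance at most $\delta$.

*i) Definition of the two AVQCs*

As in approximate encryption [12, 23], we randomize with a small set of unitaries. On $\mathbb C^m$, let
$$\mathcal S(\rho)=\frac1m\sum_{s\in\mathbb Z_m}W_s\rho W_s^*,\qquad W_s=\mathsf X^s\mathsf Z^{s^2}.$$
Since $m$ is an odd prime, the pairs $(s-s',s^2-s'^2)$ with $s\ne s'$ are distinct. For a unit vector $\psi$, the sum of $|\langle\psi|W|\psi\rangle|^2$ over all Weyl operators $W$ equals $m$. Hence $\operatorname{tr}\mathcal S(|\psi\rangle\langle\psi|)^2\le2/m$, and
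$$D(\mathcal S(\rho)\|\pi_m)\le1\qquad\text{for every state }\rho.\tag{20}$$
For a basis vector $|u\rangle$, the vectors $W_s|u\rangle$ are orthonormal. On this input the environment of $\mathcal S$ is therefore in the state $\pi_m$, whatever $u$ is.

The input space is $A=\mathbb C^m\oplus(\mathbb C^K\otimes\mathbb C^\nu)$. We write $\Lambda_0\oplus\Lambda_1$ for the channel $\rho\mapsto\Lambda_0(\rho_{00})\oplus\Lambda_1(\rho_{11})$, where $\rho_{00},\rho_{11}$ are the diagonal blocks. Its channel to the environment is the direct sum of those of $\Lambda_0$ and $\Lambda_1$. Let $\mathcal T$ discard $\mathbb C^\nu$ and embed $\mathbb C^K$ into $\mathbb C^m$. We put $\Theta=\{1,2\}$ and
$$N_1=N_1'=(\mathcal S\oplus\mathcal T)\otimes|1\rangle\langle1|,$$
$$N_2=(\mathrm{id}\oplus M)\otimes|2\rangle\langle2|,\qquad N_2'=(\mathrm{id}\oplus M')\otimes|2\rangle\langle2| .$$
The last factor tells the receiver the jammer's state. The output dimension is $4m\le d$, and $\operatorname{dist}(N_2,N_2')\le\delta$.

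*ii) The capacity of $\mathfrak I'=\{N_1',N_2'\}$ is at most 1*

Let $\Pi$ be the channel on $\mathbb C^m\oplus\mathbb C^m$ given by $\xi\mapsto(\operatorname{tr}\xi_{00})\pi_m\oplus\xi_{11}$. We omit the constant last factor of $N_1$. Since $\Pi^{\otimes n}$ is a trace preserving conditional expectation,
$$S(\Pi^{\otimes n}\xi)-S(\xi)=D(\xi\|\Pi^{\otimes n}\xi)\ge0 .$$
If $\xi$ is the output of $N_1^{\otimes n}$ on a separable code word, the right side is at most $n$. This follows from (20) and the additivity and joint convexity of $D$. So applying $\Pi^{\otimes n}$ to the receiver's output lowers $I(U;B'_{1^n})$ by at most $n$.

The environment of $M'$ contains its entire input. Thus the output of $\Pi\circ N_1$ can be produced from the environment of $N_2'$. Every separable ensemble therefore satisfies
$$I(U;B'_{1^n})\le I(U;E'_{2^n})+n,$$
where $1^n$ and $2^n$ are the constant state sequences. Lemma IV.2 gives $C_s(\mathfrak I',r)\le1$.

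*iii) The capacity of $\mathfrak I=\{N_1,N_2\}$ is large*

With probability $p=\log K/(\log m+\log K)$, the sender chooses a uniformly distributed basis vector of the first summand of $A$. Otherwise he chooses $|u\rangle\langle u|\otimes\pi_\nu$ in the second summand, with uniformly distributed $u$.

In state 1 the eavesdropper learns only the summand. In state 2 she learns the summand and at most two further bits, by Lemma IV.6. So $I(U;E_\theta)\le3$ for both states.

The receiver decodes the symbols of the second summand in state 1 and those of the first summand in state 2. For every $q$,
$$I(U;B_q)\ge q(1)(1-p)\log K+q(2)\,p\log m=\frac{\log m\,\log K}{\log m+\log K}.$$
The function $(y,z)\mapsto yz/(y+z)$ is increasing and 1-Lipschitz in each positive variable. By Lemma IV.1 and (19),
$$C_s(\mathfrak I,r)-C_s(\mathfrak I',r)\ge\frac{2\ell\log d}{2\ell+\log d}-O(1).$$
This completes the proof of part 1) of Theorem III.1.

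For part 2) we use the data hiding property of Werner states [24].

**Example IV.8.** Let $\delta\le1/d$ and $t=\delta d/6$. For $d\ge4$ put $m=\lfloor d/2\rfloor$. On states $\rho$ on $\mathbb C^m$ we define the channels
$$M_t(\rho)=(1-t)\,\frac{\mathrm{id}-\rho^{\mathsf T}}{m-1}+t\,\frac{\mathrm{id}+\rho^{\mathsf T}}{m+1},\qquad N_t(\rho)=\tfrac12\rho\oplus\tfrac12M_t(\rho).$$
Evaluation on pure states gives $\operatorname{dist}(N_0,N_t)=2t/(m+1)\le\delta$.

The channel $N_t$ is degradable. On the first block the receiver applies the channel from the input of $M_t$ to its environment. On the second block he prepares a fixed flag. By (F2) and unitary covariance, the coherent information is maximal at $\pi_m$. It is attained by an ensemble of pure states, so Lemmata IV.1 and IV.2 give
$$C_s(\{N_t\},r)=\log m-\frac12\Bigl[h(t)+(1-t)\log\tbinom m2+t\log\tbinom{m+1}2\Bigr].$$
Here we used that the Choi state of $M_t$ is the mixture of the antisymmetric and symmetric Werner states with weights $1-t$ and $t$. The capacities of $N_0$ and $N_t$ thus differ by at least
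$$\frac{h(t)}2\ge\frac{\delta d}{12}\log\frac6{\delta d}\ge\frac{g(\delta d)}{12}.$$

For $d\in\{2,3\}$ we take the qubit channel $N_t(\rho)=(1-t)\rho+t\,\mathsf Z\rho\mathsf Z$ instead. It is degradable with capacity $1-h(t)$, and $\operatorname{dist}(N_0,N_t)=2t\le\delta$. This completes the proof of Theorem III.1.

## V. Applications

### A. Deterministic Codes and Entangled Code Words

We first prove Corollary III.4.

*Proof.* If an AVQC is not 1-symmetrizable, its deterministic secrecy capacity equals $C_s(\mathfrak I,r)$ [1, Theorem III.1 and Corollary III.2]. So the upper bounds carry over.

It remains to check that our examples are not 1-symmetrizable. A single channel is 1-symmetrizable only if it is constant, and the channels in Theorem III.2 and Example IV.8 are not constant. In Example IV.7, inputs from different summands have orthogonal outputs for all choices of the jammer. ∎

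Next we prove Corollary III.5.

*Proof.* The lower bound is (18). For the upper bound, take any ensemble $\{p(u),\rho_u\}$ on $A^n$. Purify it as $\sum_u\sqrt{p(u)}\,|u\rangle_U|u\rangle_{\bar U}|\phi_u\rangle_{YA^n}$, and put $G=\bar UY$. By (10),
$$\mathcal J(N):=I(U;B^n)-I(U;E^n)=I(\bar U;B^n)+I(U;B^n|G)-I(U;A^n).$$

Define $\omega_k$ and $O_k$ as in Section IV B. Then $\mathcal J(N)-\mathcal J(N')$ is the sum over $k$ of the changes of
$$I(\bar U;B_k|O_k)+I(U;B_k|GO_k)$$
between $\omega_{k-1}$ and $\omega_k$. This sum of two information functions is at most $\iota$, by data processing. Let $\mu\le2$ be the mean over $k$ of $\operatorname{tr}\tau$ in Lemma IV.5. That lemma gives
$$\frac1n\bigl[\mathcal J(N)-\mathcal J(N')\bigr]\le\mu L+O(1).$$

Both $I(\bar U;B^n)$ and $I(U;B^n|G)$ are at most $I(U;A^n)$, so each of them bounds $\mathcal J(N)$ from above. Their sum is at most $I(UG;B^n)\le\sum_k\iota(\omega_k)$. Lemma IV.5 and (4) give
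$$\frac1n\mathcal J(N)\le\frac12\mu L+(1-\mu)\log d+O(1).$$

We choose the ensemble nearly optimal for $N$ in (F1), and use $P(N')\ge\max\{0,\mathcal J(N')/n\}$. This yields
$$P(N)-P(N')\le\min\bigl\{2\mu\ell,\ \mu\ell+(1-\mu)\log d\bigr\}+2\log\log d+O(1).$$
The first term of the minimum is nondecreasing in $\mu$, and the second is nonincreasing. They agree at $\mu=\log d/(\ell+\log d)$, which gives the upper bound.

The last assertion follows from the two bounds and the monotonicity of $\Omega_P$ in $\delta$, because $2\beta/(1+\beta)<1$ for $\beta<1$. ∎

### B. Further Notes

Separability of the code words enters the upper bound of Theorem III.1 in (9) and (13). For entangled code words and fixed $0<\beta<1$, Corollary III.5 places the limit points of $\Omega_P(d,d^{\beta-1})/\log d$ between $\beta$ and $2\beta/(1+\beta)$. We have not determined them.

We also do not know whether a single channel can attain $\Psi$ for $\delta<d^{-1/2}$, or whether the term $2\log(1+\ell)$ in Theorem III.1 can be removed. Our examples have input dimension at most $d^3$. A stronger restriction on the input dimension may allow a smaller control function.
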